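\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximate resilience, monotone functions, and\\
agnostic learning via second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean function is $\alpha$-approximately $d$-resilient if it lies within
$\ell_1$ distance $\alpha$ of a $[-1,1]$-valued function with no Fourier
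weight in degrees $0,\dots,d$. Dachman-Soled, Feldman, Tan, Wan and Wimmer
proved that this property characterizes the statistical query (SQ) complexity
of agnostic learning, and that some monotone functions have it with
$d=\Omega(\alpha\sqrt n/\log n)$. We give short, self-contained proofs of
both results.

The original proof for monotone functions combines linear programming duality,
a learning algorithm and a lower bound for weak learning. Ours needs none of
these. We take a random monotone DNF, subtract its expected value at each
input, and rescale. A two-point covariance calculation shows that all
low-degree coefficients of the result are small enough to be deleted. With
hypercontractivity the same calculation gives $d=\Omega(\alpha\sqrt n)$
whenever $\alpha\ge 40\log n/\sqrt n$, which is the optimal order for
fixed $\alpha<1$. For the SQ lower bound, one average over renamings of the
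variables replaces set designs and the SQ dimension theorem.
\end{abstract}

\section{Introduction}

An agnostic learner for a concept class $\C$ receives examples with arbitrary
labels and must predict them nearly as well as the best member of $\C$. Over
the uniform distribution on $\bits^n$ the standard method is polynomial
$\ell_1$ regression \cite{KKMS08}. Dachman-Soled et al.\ \cite{DFTWW15} showed
that no statistical query (SQ) algorithm can do substantially better, and that
the problem is hard already for monotone juntas with a small amount of noise.

Both results are phrased in terms of one notion. Call $g:\bits^n\to\R$
\emph{$d$-resilient} if $\hat g(S)=0$ whenever $|S|\le d$, and \emph{bounded}
if $|g|\le1$. A function $f:\bits^n\to\bits$ is \emph{$\alpha$-approximately
$d$-resilient} if $\|f-g\|_1\le\alpha$ for some bounded $d$-resilient $g$. We
call such a $g$ a \emph{witness}. In this work we reprove the two main results
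of \cite{DFTWW15}: the characterization of agnostic learning, and the
existence of monotone functions with nearly optimal approximate resilience.

\subsection{Resilience and the complexity of agnostic learning}

The first result turns a single witness into a lower bound for learning.

\begin{theorem}\label{thm:sq}
Let $0\le d<k\le n$, and put
\[
M=\binom n{d+1}\Big/\binom k{d+1}\ \ge\ (n/k)^{d+1}.
\]
Suppose that $\C$ is closed under renaming of variables and contains an
$\alpha$-approximately $d$-resilient $k$-junta. If $\gamma\ge M^{-1/2}$, then
every SQ algorithm that agnostically learns $\C$ with excess error
$\frac{1-\alpha}2-\gamma$ has complexity at least $(M/3)^{1/3}$.
\end{theorem}

Taking $k\le n^{1/3}$ and $\gamma=n^{-o(d)}$ gives the $n^{\Omega(d)}$ lower
bound of \cite{DFTWW15}. The same conclusion holds for every
$k\le n^{1-\Omega(1)}$. Remark~\ref{rem:constant} recovers their
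non-asymptotic statement with its exact constant.

To compare this bound with regression, let $\cP_d$ be the space of polynomials
of degree at most $d$, and let $\Delta_d(f)=\min_{p\in\cP_d}\|f-p\|_1$.

\begin{theorem}[\cite{DFTWW15}]\label{thm:duality}
A Boolean function $f$ is $\alpha$-approximately $d$-resilient if and only if
$\Delta_d(f)\ge1-\alpha$.
\end{theorem}

Regression achieves excess error $\max_{f\in\C}\Delta_d(f)/2+\epsilon$ with
complexity $\mathrm{poly}(n^d,1/\epsilon)$ \cite{KKMS08}; see \cite{DFTWW15}
for its implementation by statistical queries. Theorems~\ref{thm:sq}
and~\ref{thm:duality} supply the matching lower bound. Appendix~\ref{sec:product}
extends both to product distributions.

\subsection{Monotone functions and monotone juntas}

The second result is the one whose proof changes most. All logarithms are to
base $2$.

\begin{theorem}\label{thm:monotone}
For all integers $n\ge2$ and $d\ge0$, some monotone $f:\bits^n\to\bits$ is
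$(16\,d\log n/\sqrt n)$-approximately $d$-resilient. In particular, for every
$\alpha>0$ some monotone function is $\alpha$-approximately $d$-resilient with
$d=\lfloor\alpha\sqrt n/(16\log n)\rfloor$.
\end{theorem}

The argument in \cite{DFTWW15} is by contradiction. If there were no witness,
duality would give every monotone function a weak polynomial approximation.
The guarantee for $\ell_1$ regression would then give a weak learner for
monotone functions, and this learner would violate the sample lower bound of
Blum, Burch and Langford \cite{BBL98}. The analysis of monotone functions thus
takes place inside that last theorem.

We instead write the witness down. Let $f$ be a random monotone DNF of width
$w$, let $\mu(x)$ be the expected value of $f(x)$, and put
\[
h=\frac{f-\mu}{1+|\mu|}.
\]
This function is bounded, and its expected distance from $f$ is
$\|\mu\|_1=O(w/\sqrt n)$. Each of its Fourier coefficients has expected
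magnitude $O(2^{-w/2})$, because two random inputs rarely satisfy a common
term. For $w$ of order $d\log n$ we can therefore delete all coefficients of
degree at most $d$ at negligible cost. The complete proof is in
Section~\ref{sec:witness}, and it does not depend on Section~\ref{sec:learn}.

The same function $h$ also removes the logarithmic factor from the degree.

\begin{theorem}\label{thm:sharp}
For all integers $n\ge2$ and $d\ge0$, some monotone $f:\bits^n\to\bits$ is
$(20(d+\log n)/\sqrt n)$-approximately $d$-resilient. In particular, for
$\alpha\ge40\log n/\sqrt n$ some monotone function is $\alpha$-approximately
$\lfloor\alpha\sqrt n/40\rfloor$-resilient.
\end{theorem}

For fixed $\alpha<1$ the order $\sqrt n$ is best possible. Indeed, a monotone
$f$ has $\sum_S|S|\hat f(S)^2\le\sqrt n$ \cite{BT96}. Hence
$\Delta_d(f)^2\le\sqrt n/(d+1)$, and Theorem~\ref{thm:duality} forces
$d+1\le\sqrt n/(1-\alpha)^2$.

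Together these theorems give the main application of \cite{DFTWW15}, with a
better exponent.

\begin{corollary}\label{cor:juntas}
There is an absolute constant $c>0$ with the following property. For
$2\le k\le\sqrt n$ and $0<\alpha\le1/2$, every SQ algorithm that agnostically
learns monotone $k$-juntas with excess error $1/2-\alpha$ has complexity
$\Omega(n^{c\alpha\sqrt k/\log k})$. If $\alpha\ge40\log k/\sqrt k$, it has
complexity $\Omega(n^{c\alpha\sqrt k})$.
\end{corollary}

\subsection{Related work}

The closest work is \cite{DFTWW15}, to which the notion of approximate
resilience is due. So are Theorems~\ref{thm:sq}--\ref{thm:monotone} and the
first part of Corollary~\ref{cor:juntas}, apart from their explicit
parameters. We know of no other proof of Theorem~\ref{thm:monotone}, and of no
earlier statement of Theorem~\ref{thm:sharp}. That paper also constructs
explicit monotone functions of lower resilience from $\mathsf{Tribes}$ and
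$\mathsf{CycleRun}$. We do not revisit those constructions.

Random monotone DNFs of large width go back to Talagrand \cite{Tal96}. They
are the hard instances in \cite{BBL98}, and Mossel and O'Donnell \cite{MO03}
studied their noise sensitivity. Our functions are therefore of the same kind
as those behind the original proof. Our last step, deleting low-degree terms
and dividing by a bound on the supremum norm, also appears in the treatment of
$\mathsf{Tribes}$ in \cite{DFTWW15}. What we add is the pointwise centering
and rescaling that defines $h$, which reduces the theorem to the behavior of
the DNF on two inputs at a time.

The tools of Section~\ref{sec:learn} are standard. Answering queries as if the
labels were random, and using a second moment to bound the number of targets
this excludes, is the method of \cite{Kea98,BFJ94,Szo09}. Averages over
permutations of coordinates are used for lower bounds by Abbe and
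Boix-Adser\`a \cite{AB22}. Joshi, Misiakiewicz and Srebro \cite{JMS24}
characterize the SQ complexity of locating a hidden junta of constant size.
Foroughmand-Araabi and Goliaei \cite{FG26} combine a random permutation with a
Chebyshev argument of the same form as ours to prove SQ hardness of learning
monotone DNF without noise. Our observation is that, for a resilient junta,
the required second moment takes one line. The proof of
Theorem~\ref{thm:duality} is the usual duality of norms, as in
\cite{DFTWW15}, and is included for completeness. A Gaussian analogue of the
characterization appears in \cite{DKPZ21}.

\subsection{Preliminaries}

Norms and inner products of functions on $\bits^n$ refer to the uniform
distribution. We write $\chi_S(x)=\prod_{i\in S}x_i$,
$\hat g(S)=\ip g{\chi_S}$ and $g^{\le d}=\sum_{|S|\le d}\hat g(S)\chi_S$. If
$f$ is Boolean and $g$ is bounded, then $|f-g|=1-fg$ pointwise. For a fixed
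$S\subseteq[n]$ and a uniformly random $k$-element set $A\subseteq[n]$,
\begin{equation}\label{eq:contain}
\Pr[S\subseteq A]=\binom k{|S|}\Big/\binom n{|S|}\le(k/n)^{|S|},
\end{equation}
and this probability does not increase with $|S|$.

\medskip\noindent\textbf{Learning background.}
A bounded function $g$ specifies a distribution on examples $(x,y)$: the point
$x$ is uniform, and the label $y\in\bits$ has conditional mean $g(x)$. The
error of a Boolean hypothesis $H$ is $\Pr[H(x)\ne y]=(1-\ip Hg)/2$, and $\OPT$
is the least error of a member of $\C$. A statistical query consists of a
function $\phi:\bits^n\times\bits\to[-1,1]$ and a tolerance $\tau>0$. Any
number within $\tau$ of $\E[\phi(x,y)]$ is a valid reply.

An SQ algorithm has \emph{complexity} $T\ge1$ if it makes at most $T$ queries,
each of tolerance at least $1/T$. It \emph{agnostically learns $\C$ with
excess error $\kappa$} if, for every $g$ and every oracle giving valid
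replies, its hypothesis has error at most $\OPT+\kappa$ with probability at
least $2/3$.

\section{Characterization of Agnostic Learning}\label{sec:learn}

We rename the variables of the witness at random and check that no fixed query
is likely to correlate with the result.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $f\in\C$ be the given junta, depending only on a set $K$ of $k$ variables,
and let $g$ be its witness. Averaging $g$ over the variables outside $K$
preserves boundedness, resilience and $\ip fg$. So we may assume that $g$ also
depends only on $K$.

Rename the variables by a uniformly random permutation $\pi$, obtaining
$f_\pi\in\C$ and $g_\pi$. The Fourier coefficients of $g_\pi$ are supported on
sets $S\subseteq\pi(K)$ with $|S|>d$, and $\|g_\pi\|_2\le1$. By
Cauchy--Schwarz, \eqref{eq:contain} and Parseval, every fixed bounded $b$
satisfies
\begin{equation}\label{eq:second}
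\E_\pi\big[\ip b{g_\pi}^2\big]
\le\sum_{|S|>d}\hat b(S)^2\,\Pr_\pi[S\subseteq\pi(K)]\le\frac1M .
\end{equation}

Run an algorithm of complexity $T$ on the examples specified by $g_\pi$. The
concept $f_\pi$ shows that $\OPT\le\alpha/2$. A successful hypothesis $H$
therefore has error at most $1/2-\gamma$, that is, $\ip H{g_\pi}\ge2\gamma$.
Each query can be written as $\phi(x,y)=a(x)+y\,b(x)$ with $b$ bounded, and
its true value is $\E[a]+\ip b{g_\pi}$. Let the oracle give the default reply
$\E[a]$ when this is valid, and the true value otherwise.

Fix the algorithm's coins and consider the run in which every query gets the
default reply, halting it if it exceeds complexity $T$. This run produces at
most $T$ functions $b$ and at most one hypothesis $H$, none depending on
$\pi$. The real run can succeed only if one of these $b$ has
$|\ip b{g_\pi}|>1/T$, or this $H$ has $\ip H{g_\pi}\ge2\gamma$. Applying
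Markov's inequality to \eqref{eq:second} and averaging over the coins, we get
\begin{equation}\label{eq:success}
\frac23\le\frac{T^3}M+\frac1{4\gamma^2M}.
\end{equation}
The last term is at most $1/4$, so $T^3\ge M/3$.
\end{proof}

\begin{remark}\label{rem:constant}
The non-asymptotic bound in \cite{DFTWW15} is $T\ge m^{1/3}$ for
$\gamma=m^{-1/3}$. Here $m$ is the largest size of a family of $k$-subsets of
$[n]$ with pairwise intersections of size at most $d$. No $(d+1)$-set lies in
two members of such a family, so $m\le M$, and Theorem~\ref{thm:sq} gives this
bound up to a factor $3^{1/3}$.

To remove that factor, add $(u+u'-1)/T$ to each default reply, with fresh
independent $u,u'$ uniform in $[0,1]$. If $|\ip b{g_\pi}|=t/T$, the reply is
invalid with probability at most $\Pr[u+u'<t]\le t^2/2$. This halves the term
$T^3/M$ in \eqref{eq:success}. Negative excess error is unattainable, so we
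may assume $m\ge8$, and then the last term of \eqref{eq:success} is at most
$1/8$. Hence $T^3\ge M\ge m$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
If $g$ is a witness and $p\in\cP_d$, then
$\|f-p\|_1\ge\ip{f-p}g=\ip fg\ge1-\alpha$. Conversely, $\Delta_d$ is a
seminorm on real-valued functions. By Hahn--Banach there is a $g$ with
$\ip fg=\Delta_d(f)$ and $|\ip ug|\le\Delta_d(u)$ for all $u$. It is bounded
because $\Delta_d(u)\le\|u\|_1$, and $d$-resilient because $\Delta_d$ vanishes
on $\cP_d$. Finally, $\|f-g\|_1=1-\Delta_d(f)$.
\end{proof}

\section{Approximate resilience of monotone functions}\label{sec:monotone}

We prove Theorem~\ref{thm:monotone} in Section~\ref{sec:witness} and sharpen
it in Section~\ref{sec:sharp}. Section~\ref{sec:juntas} derives the lower
bound for monotone juntas.

\subsection{A random DNF is approximately resilient: Proof of
Theorem~\ref{thm:monotone}}\label{sec:witness}

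Fix an integer $1\le w\le\sqrt n$ and put $\lambda=2^w/\binom nw$. Consider
all $\binom nw$ conjunctions of $w$ distinct unnegated variables, with $1$
standing for true. Discard each one independently with probability
$2^{-\lambda}$, and let $f:\bits^n\to\bits$ be the disjunction of those that
remain. Then $f$ is monotone.

Let $Z(x)$ be $\lambda$ times the number of the $\binom nw$ conjunctions that
$x$ satisfies. For a uniformly random $w$-element set $A\subseteq[n]$ we have
\begin{equation}\label{eq:Z}
Z(x)=\E_A\prod_{i\in A}(1+x_i)=\sum_S\Pr[S\subseteq A]\,\chi_S(x).
\end{equation}
By construction $\Pr_f[f(x)=-1]=2^{-Z(x)}$. Define
\[
\mu(x)=\E_f[f(x)]=1-2^{1-Z(x)}
\qquad\text{and}\qquad
h(x)=\frac{f(x)-\mu(x)}{1+|\mu(x)|}.
\]
The functions $Z$ and $\mu$ are deterministic, while $h$ is random and always
bounded. Write $x\wedge y$ for the coordinatewise minimum of $x$ and $y$.

\begin{lemma}\label{lem:moments}
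The random function $h$ satisfies:
\begin{enumerate}
\item[(a)] $\E_f\|f-h\|_1\le2w/\sqrt n$.
\item[(b)] $0\le\E_f[h(x)h(y)]\le4Z(x\wedge y)$ for all $x,y\in\bits^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At every input,
\[
\E_f|f-h|=1-\E_f[fh]=1-\frac{1-\mu^2}{1+|\mu|}=|\mu|\le|Z-1|.
\]
The inequality holds because $z\mapsto2^{1-z}$ is convex and decreasing, with
values $2$ and $1$ at $z=0$ and $z=1$. Its chords from $z=1$ to any other
$z\ge0$ therefore have slope in $[-1,0]$. By \eqref{eq:Z}, Parseval and
\eqref{eq:contain},
\[
\|Z-1\|_1^2\le\|Z-1\|_2^2\le\sum_{S\ne\emptyset}(w/n)^{2|S|}
=\Big(1+\frac{w^2}{n^2}\Big)^n-1\le e^{w^2/n}-1\le\frac{2w^2}n .
\]

(b) A conjunction is satisfied by both $x$ and $y$ exactly when it is
satisfied by $x\wedge y$. Hence the probability that $f(x)=f(y)=-1$ is
$P=2^{-Z(x)-Z(y)+Z(x\wedge y)}$, and
\[
\Cov_f\big(f(x),f(y)\big)=4\big(P-2^{-Z(x)-Z(y)}\big)
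=4P\big(1-2^{-Z(x\wedge y)}\big)\in[0,\,4Z(x\wedge y)].
\]
Dividing by $(1+|\mu(x)|)(1+|\mu(y)|)\ge1$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
For $d=0$ take $f(x)=x_1$, which is its own witness. For $d\ge1$ let
$w=\lceil3d\log n\rceil\le4d\log n$. If $w>\sqrt n$, the claimed distance
exceeds $1$ and the zero function is a witness for any $f$. Otherwise take $f$
and $h$ as above.

For independent uniform $x$ and $y$, the point $x\wedge y$ satisfies a given
conjunction with probability $4^{-w}$. So $\E[Z(x\wedge y)]=2^{-w}$, and by
Lemma~\ref{lem:moments}(b) every $S$ satisfies
\[
\E_f\big[\hat h(S)^2\big]
=\E_{x,y}\Big[\chi_S(x)\chi_S(y)\,\E_f[h(x)h(y)]\Big]
\le4\cdot2^{-w}\le4n^{-3d}.
\]
Let $\eta=\sum_{|S|\le d}|\hat h(S)|$. The sum has at most $2n^d$ terms, so
$\E_f[\eta]\le2n^d\cdot2n^{-3d/2}\le4/\sqrt n$. Now put
\[
g=\frac{h-h^{\le d}}{1+\eta}.
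\]
This function is $d$-resilient. Since $|h|\le1$ and $|h^{\le d}|\le\eta$
everywhere, it is bounded, and
$|h-g|=|\eta h+h^{\le d}|/(1+\eta)\le2\eta$. By Lemma~\ref{lem:moments}(a),
\[
\E_f\|f-g\|_1\le\frac{2w}{\sqrt n}+\frac8{\sqrt n}
\le\frac{16\,d\log n}{\sqrt n}.
\]
Some outcome of $f$ does at least as well as the average.
\end{proof}

\subsection{Removing the logarithmic factor: Proof of
Theorem~\ref{thm:sharp}}\label{sec:sharp}

The factor $\log n$ came from bounding the coefficients of $h$ one at a time.
To treat them together we use a standard consequence of hypercontractivity,
which is needed only in this subsection.

\begin{theorem}[{\cite[Theorem 9.22]{OD14}}]\label{thm:hyper}
Every $p:\bits^n\to\R$ of degree at most $d$ satisfies
$\|p\|_2\le e^d\|p\|_1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $w=10d+\lceil3\log n\rceil\le10d+4\log n$. As before we may assume
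$w\le\sqrt n$ and take $f$ and $h$ from Section~\ref{sec:witness}.

Let $x$ be uniform, and obtain $y$ by flipping each coordinate of $x$
independently with probability $1/4$. Then
$\E_{x,y}[h(x)h(y)]=\sum_S2^{-|S|}\hat h(S)^2$. Also $\Pr[x_i=y_i=1]=3/8$, so
$\E[Z(x\wedge y)]=(3/4)^w$. Lemma~\ref{lem:moments}(b) gives
\[
\E_f\|h^{\le d}\|_2^2\le2^d\,\E_f\sum_S2^{-|S|}\hat h(S)^2
\le4\cdot2^d\,(3/4)^w .
\]

For each $f$, let $p\in\cP_d$ attain $\Delta_d(f)$. Since $\Delta_d(f)\le1$ we
have $\|p\|_1\le2$, and so $\|p\|_2\le2e^d$ by Theorem~\ref{thm:hyper}.
Therefore
\[
\Delta_d(f)\ge\ip{f-p}h=\ip fh-\ip p{h^{\le d}}
\ge1-\|f-h\|_1-2e^d\|h^{\le d}\|_2 .
\]
We take expectations and use $e\sqrt2\le4$ and $(3/4)^{1/2}\le2^{-1/5}$:
\[
\E_f[1-\Delta_d(f)]\le\frac{2w}{\sqrt n}+4\cdot4^d\cdot2^{-w/5}
\le\frac{2w+4}{\sqrt n}\le\frac{20(d+\log n)}{\sqrt n}.
\]
Choose an $f$ that does at least as well as the average and apply
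Theorem~\ref{thm:duality}.
\end{proof}

\subsection{Monotone juntas: Proof of Corollary~\ref{cor:juntas}}
\label{sec:juntas}

If $\alpha<2n^{-1/4}$, then $\alpha\sqrt k/\log k=O(1/\log n)$ and the first
bound is trivial. Otherwise let $d=\lfloor\alpha\sqrt k/(16\log k)\rfloor$.
Theorem~\ref{thm:monotone}, applied in dimension $k$, gives a monotone
$k$-junta that is $\alpha$-approximately $d$-resilient. In
Theorem~\ref{thm:sq} we have $M\ge n^{(d+1)/2}$, so $\gamma=\alpha/2$ is
admissible. This choice corresponds to excess error $1/2-\alpha$, and the
complexity is at least $\frac12n^{(d+1)/6}$.

If $\alpha\ge40\log k/\sqrt k$, then $\alpha\ge2n^{-1/4}$ holds automatically.
The same argument applies with Theorem~\ref{thm:sharp} and
$d=\lfloor\alpha\sqrt k/40\rfloor$. \qed

\section{Conclusions}

The hardness of agnostically learning monotone juntas follows from two second
moment arguments. An average over random DNFs produces the witness, and an
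average over renamings hides it from statistical queries. Neither step needs
duality or a learning algorithm. The monotone function is still chosen at
random, and we do not know an explicit one that is $o(1)$-approximately
$n^{1/2-o(1)}$-resilient.

\appendix
\section{Extension to Product Distributions}\label{sec:product}

Let the inputs be drawn from $\Pi_1\times\dots\times\Pi_n$. For each $i$ fix
an orthonormal basis of $L^2(\Pi_i)$ containing the constant $1$, such as the
polynomial bases used in \cite{DFTWW15}. Products of these functions form an
orthonormal basis for the product space. The \emph{support} of such a product
is the set of coordinates at which its factor is not constant. Let $\cP_d$ be
the span of the products whose support has size at most $d$. Call $g$
$d$-resilient if it is orthogonal to $\cP_d$, and define $\Delta_d$ with an
infimum.

The proof of Theorem~\ref{thm:duality} is unchanged, since the dual of $L^1$
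is $L^\infty$. If all the $\Pi_i$ are equal, so is the proof of
Theorem~\ref{thm:sq}. One only has to read $\hat b(S)^2$ in \eqref{eq:second}
as the sum of the squared coefficients of $b$ on the products with
support $S$.

For unequal marginals, suppose that $[n]$ is partitioned into blocks of
identically distributed coordinates, and that $\C$ is closed under renaming
within blocks. Suppose also that the set $K$ of relevant variables occupies at
most a $\theta$ fraction of each block. Let $\pi$ permute each block uniformly
and independently. Applying \eqref{eq:contain} in each block gives
$\Pr[S\subseteq\pi(K)]\le\theta^{|S|}$. Hence \eqref{eq:second} and
Theorem~\ref{thm:sq} hold with $M=\theta^{-(d+1)}$.

\end{document}
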